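# Construction of Three-Layered Networks from Complete Information — An Intractability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function whose ridge transform has absolute integral $C_T$ is approximated within mean square error $C_T^2/n$ by a three-layered network with $n$ hidden units, under every input distribution. We show that such a network cannot in general be found efficiently, even when nothing about the target is withheld. We give explicit input distributions on $\mathbb R^m$ and analytic targets with $C_T=O(m^2)$, together with efficient programs for both the target and its Fourier transform. Unless NP = RP, no polynomial-time algorithm finds a network which improves on the zero function by one percent, whatever weights and activation functions it uses. Under the randomized exponential time hypothesis, time $2^{m^c}$ is insufficient for some $c>0$. It is also NP-hard to tell whether $O(m^4)$ or more than $2^{m^c}$ hidden units are required.

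## 1 Overview

Jones [16] and Barron [4] proved approximation rates for three-layered networks which do not deteriorate with the dimension. Murata [19] obtained such a rate from an integral transform $T(a,b)$, now known as the ridgelet transform (see also Candès [8]). His proof looks like an algorithm: compute $T$ from the target and draw the hidden parameters with density proportional to $|T|$. It has led to an initialization method [21] and to a quantum algorithm [24].

Murata separated this problem from learning by assuming complete information about the target, and he concluded that the networks escape the curse of dimensionality. His bound concerns the size of the network. We ask whether the work of constructing it escapes the curse as well.

Training from examples is known to be hard in many settings [6, 23, 3, 11]. There the target is unknown away from the data, and access to its values can remove the difficulty. With value queries, functions of small Fourier $L^1$-norm are efficiently learnable under the uniform distribution on the Boolean cube [18], and finite three-layered ReLU networks are efficiently learnable under the Gaussian distribution [10]. Hardness with queries has been shown for Boolean formulas [1], for agnostic learning [13] and for deeper networks [9]. These results treat the target as a black box and do not provide targets with a small transform. To our knowledge, none of them applies when a program for such a target is handed over.

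In this paper we show that the curse of dimensionality remains in that case.

Firstly, we associate with a satisfiable Boolean formula a probability distribution on frequencies. Both its probabilities and its Fourier transform can be evaluated without knowing a satisfying assignment, yet every point of its support certifies satisfiability.

Secondly, we turn this distribution into an analytic target with $C_T=O(m^2)$. We show that every network of subexponential size which has any success on this target contains a certificate in one of its weight vectors. No bound on the weights is needed.

Lastly, we deduce that it is hard both to construct a network and to estimate the required number of hidden units. The latter problem is raised at the end of [19].

Several ideas are borrowed. Proofs whose small parts can be simulated without a witness come from zero knowledge [17], and they were used to specify hard marginal problems in [7]. Masking by bivariate polynomials comes from [5], and we use parity tests in the manner of [15]. Power sums and Hankel determinants give the polynomial gaps in recent work on lattice problems; see Hair and Sahai [14]. As far as we know, that device originates in a 2026 manuscript of OpenAI on the closest vector problem, and appendix A proves the variant we need. Band-limited input densities were used against ridge functions by Eldan and Shamir [12].

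## 2 A Spectrum Which Can Be Evaluated but Not Sampled

A *formula* $\Phi$ is a 3-CNF formula in $N$ variables, where $N$ is sufficiently large. A program is *efficient* if its expected running time is bounded by a fixed polynomial in $N$ and the length of its input. We put $L=10^4N$.

**Definition 1** A *parity test* is a random pair $(X,y)\in\mathbb F_2^m\times\mathbb F_2$. For $\xi\in\mathbb F_2^m$ we write

$$\operatorname{rej}(\xi)=\Pr[X\cdot\xi\ne y],$$

and we call $\xi$ a *certificate* if $\operatorname{rej}(\xi)<4\cdot10^{-4}$. The *repeated test* is the sum of $L$ independent copies of $(X,y)$.

**Theorem 1** *There is a dimension $m=m(N)$ with $N\le m\le N^{O(1)}$ for which the following holds. From any formula $\Phi$ one can construct, in polynomial time, an efficiently samplable parity test and an efficient randomized program with inputs $X\in\mathbb F_2^m$ and outputs in $\{-1,0,1\}$. Denoting the mean output by $F(X)$, we have:*

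*(a) The law of the component $X$ of the test depends only on $N$. The number $\operatorname{rej}(\xi)$ is at most $1/2$ and is computable in polynomial time.*

*(b) If $\Phi$ is unsatisfiable, there is no certificate.*

*(c) For the repeated test, $E[(-1)^yF(X)]=1-O(1/N)$.*

*(d) If $\Phi$ is satisfiable, there is a probability distribution $\nu$, supported where $\operatorname{rej}(\xi)\le4/N^2$, such that*

$$F(X)=\sum_\xi\nu(\xi)(-1)^{X\cdot\xi}\qquad\text{for every }X\in\mathbb F_2^m. \tag{1}$$

*If the satisfying assignment is unique, $\nu(\xi)$ is computable exactly from $\Phi$ and $\xi$ in polynomial time.*

The proof is given in appendices A, B and C.

The essential point is that equation (1) holds at every $X$, although the program is constructed without a satisfying assignment. The string $\xi$ is a randomized proof divided into blocks, a few of which are replaced by noise. If $X$ involves few blocks, their joint law does not depend on the assignment. If $X$ involves many blocks, the noise makes $F(X)$ exponentially small.

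## 3 Application to Three-layered Networks

### 3.1 Integral Representation and Complete Information

We write $\hat f(\theta)=\int f(x)e^{-i\theta\cdot x}dx$, and $\|\cdot\|_\mu$ for the $L^2$-norm with respect to an input density $\mu$. By a *network with $n$ hidden units* we mean any function

$$g(x)=\sum_{i=1}^nG_i(a_i\cdot x) \tag{2}$$

whose terms are $\mu$-integrable. The thresholds and output weights are absorbed in the $G_i$. For our densities $\mu$, all bounded measurable $G_i$ and all Lipschitz $G_i$ are allowed.

Fix a bell-shaped function $\phi_c$, that is, a positive, unimodal, integrable function with maximum 1. Constants may depend on $\phi_c$. Choose $\omega_0>0$ such that $\hat\phi_c$ has no zero in $[-\omega_0,\omega_0]$. Let $\psi\ge0$ be smooth and even, with integral 1 and support in $\omega_0/2\le|\omega|\le\omega_0$. We use the real decomposing kernel and the transform

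$$\phi_d(z)=(2\pi)^{-m}\int\frac{|\omega|^m\psi(\omega)}{\hat\phi_c(\omega)}e^{-i\omega z}d\omega,\qquad T(a,b)=\int\phi_d(a\cdot x-b)f(x)dx.$$

By Wiener's lemma there is $\chi\in L^1(\mathbb R)$ with $\hat\chi\hat\phi_c=1$ on $[-\omega_0,\omega_0]$. Hence $\phi_d$ is bounded and integrable. It is admissible in the sense of [19], with the normalizing constant absorbed. Writing $u=(2\pi)^{-m}\hat f$, we have

$$T(a,\cdot)=\chi*T_0(a,\cdot),\qquad T_0(a,b)=\int\psi(\omega)|\omega|^mu(\omega a)e^{i\omega b}d\omega. \tag{3}$$

Suppose that $f$ is continuous, that $f,\hat f\in L^1$, and that $C_T=\int|T|\,da\,db$ is finite. Since $\phi_c*T(a,\cdot)=T_0(a,\cdot)$, Fourier inversion gives

$$\int T(a,b)\phi_c(a\cdot x-b)\,da\,db=\int T_0(a,a\cdot x)\,da=f(x).$$

Theorem 2 of [19] then provides, for every $\mu$, a network $g_n$ with $n$ units of activation $\phi_c$ such that

$$\|f-g_n\|_\mu^2\le C_T^2/n. \tag{4}$$

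**Definition 2** A *value program* for $f$ is an efficient randomized program which, on a rational input $x$, returns an element of $\{-1,0,1\}$ with mean exactly $f(x)$. A *complete description* of $f$ consists of the text of a value program and the text of a deterministic program which computes $\hat f(\theta)$ in time polynomial in $m$, the length of $\theta$ and the number of digits requested.

Averaging $O(\varepsilon^{-2})$ runs gives $f(x)$ to accuracy $\varepsilon$ with high probability. Also, $T(a,b)$ is a one-dimensional integral of $\hat f(\omega a)$ against a known function. Thus a complete description supplies the quantities used in the proof of (4).

### 3.2 Input Distribution and Target Functions

Let $v$ be the probability density proportional to $(\sin(\pi z/16)/z)^4$. Both $v(z)$ and $z^2v(z)$ are integrable, and their Fourier transforms vanish for $|\omega|\ge\pi/4$. Let

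$$\kappa(z)=\sum_{|k|<m^2}\Bigl(1-\frac{|k|}{m^2}\Bigr)e^{i\pi kz}\ \ge0$$

be the Fejér kernel. Draw $(X,y)$ from the repeated test. Then draw the coordinates $x_l$ independently with densities $v(z)\kappa(z-X_l)$, regarding $X_l$ as 0 or 1. Termwise integration shows that these are probability densities and that

$$E[e^{i\pi x_l}\mid X]=(1-m^{-2})(-1)^{X_l},\qquad E[x_l^2\mid X]=\int z^2v(z)dz. \tag{5}$$

We define $\mu$ to be the density of $x$. It depends only on $N$, and rejection sampling generates it efficiently to any required precision.

For $x\in\mathbb R^m$, let $X'$ have independent bits with $E(-1)^{X'_l}=\cos\pi x_l$. We define the target by

$$f(x)=W(x)\,E[F(X')],\qquad W(x)=\prod_{l=1}^m\Bigl(\frac{\sin(x_l/m)}{x_l/m}\Bigr)^4.$$

Clearly $|f|\le1$. A value program draws $X'$, runs the program of theorem 1, and returns its output with probability $W(x)$ and 0 otherwise.

When $x$ is generated as above, equation (5) gives $\Pr[X'\ne X]\le1/(2m)$. It also gives $E[1-W(x)]\le E|x|^2/m^2=O(1/m)$. By theorem 1(c), $E[(-1)^yf(x)]=1-O(1/N)$, and therefore

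$$E\bigl[(f(x)-(-1)^y)^2\bigr]=O(1/N). \tag{6}$$

This holds whether or not $\Phi$ is satisfiable.

### 3.3 Integrability of the Transform

Now let $\Phi$ be satisfiable. Equation (1) gives

$$f(x)=W(x)\sum_\xi\nu(\xi)\prod_{l:\,\xi_l=1}\cos\pi x_l,$$

so $f$ is analytic and integrable. Let $h$ be the density of a sum of four independent variables uniform on $[-1/m,1/m]$. It is a $C^2$ cubic spline supported in $[-4/m,4/m]$, and

$$u(\theta)=\sum_{k\in\{-1,0,1\}^m}\nu(k\bmod2)\,2^{-|k|_1}\prod_lh(\theta_l-\pi k_l). \tag{7}$$

At most one term is nonzero at any $\theta$, and it is found by rounding $\theta/\pi$. So if the satisfying assignment is unique, theorem 1(d) gives a complete description of $f$.

The coefficients in (7) are nonnegative and sum to 1, and $\|h^{(j)}\|_1=O(m^j)$ for $j\le2$. With $\Theta=\sum_l\theta_l\,\partial/\partial\theta_l$, it follows that

$$\|u\|_1=1,\qquad\|\Theta u\|_1=O(m^2),\qquad\|\Theta^2u\|_1=O(m^4).$$

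We have $\partial_\omega[u(\omega a)]=\omega^{-1}(\Theta u)(\omega a)$, and the substitution $\theta=\omega a$ absorbs the factor $|\omega|^m$ in (3). Estimating $T_0$ directly, and also after two integrations by parts in $\omega$, we find

$$\int|T_0(a,b)|\,da\le\min\{1,\ O(m^4)/b^2\}.$$

Consequently $C_T\le\|\chi\|_1\|T_0\|_1=O(m^2)$.

Moreover, for any $\xi$ in the support of $\nu$, equation (5) gives

$$E[(-1)^y\cos(\pi\xi\cdot x)]=(1-m^{-2})^{|\xi|}(1-2\operatorname{rej}(\xi))^L=1-O(1/N),$$

where $|\xi|$ is the number of ones in $\xi$. By (6), this single ridge function is within $O(N^{-1/2})$ of $f$ in $\|\cdot\|_\mu$.

### 3.4 Lower Bound for Networks with Arbitrary Weights

For $a\ne0$, let $\Xi(a)\subset\mathbb F_2^m$ consist of the vectors obtained by rounding $ja/|a|_\infty$ to a nearest integer vector and reducing modulo 2, for the integers $0\le j<m^2$. Put $\Xi(0)=\{0\}$.

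Expanding the Fejér kernels, we can write the conditional law of $a\cdot x$ given $X$ as

$$\sum_{k\in\mathbb Z^m,\ |k|_\infty<m^2}(-1)^{k\cdot X}\lambda_k. \tag{8}$$

Here $\lambda_k$ does not depend on $X$. It is a constant multiple of the image of the complex measure $e^{i\pi k\cdot x}\prod_lv(x_l)\,dx$ under $x\mapsto a\cdot x$. Its Fourier transform at $\omega$ is a multiple of $\prod_l\hat v(\omega a_l-\pi k_l)$. Hence $\lambda_k=0$ unless $|k-sa|_\infty<1/4$ for some real $s$.

If $a=0$, this forces $k=0$. Otherwise normalize $|a|_\infty=1$. A coordinate with $|a_l|=1$ shows that $|s-j|<1/4$ for an integer $j$ with $|j|<m^2$, and then $|k-ja|_\infty<1/2$. Since $k\equiv-k\pmod 2$, only terms with $k\bmod2\in\Xi(a)$ remain in (8).

Let $g$ be a network (2) with $n\le2^N$, and suppose that no $\Xi(a_i)$ contains a certificate. We generate the repeated test in two stages. First draw $L$ independent pairs of independent tests, and call this collection $\mathcal P$. Then select one test from each pair by a fair coin, and add the selected tests.

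If $\xi$ passes exactly one test of some pair, then

$$E[(-1)^{y+X\cdot\xi}\mid\mathcal P]=0. \tag{9}$$

If $\xi$ is not a certificate, then $4\cdot10^{-4}\le\operatorname{rej}(\xi)\le1/2$. So the probability that no such pair exists is

$$\bigl(1-2\operatorname{rej}(\xi)(1-\operatorname{rej}(\xi))\bigr)^L\le e^{-4N}.$$

With probability at least $1-nm^2e^{-4N}$, equation (9) therefore holds for every $\xi\in\bigcup_i\Xi(a_i)$.

On this event, multiply the measure (8) for $a=a_i$ by $(-1)^y$ and average over the coins. The result is the zero measure. The function $G_i$ is integrable for each of the conditional laws being averaged, because each corresponding $X$ has positive probability. Thus $E[(-1)^yg(x)\mid\mathcal P]=0$ on this event, and Jensen's inequality gives

$$E\bigl[(g(x)-(-1)^y)^2\bigr]\ge E\Bigl[\bigl(E[(-1)^yg(x)\mid\mathcal P]-1\bigr)^2\Bigr]\ge1-nm^2e^{-4N}.$$

Combining this with (6), we obtain the following theorem.

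**Theorem 2** *For every large $N$ there is an efficiently samplable density $\mu$ on $\mathbb R^m$, $N\le m\le N^{O(1)}$, with the following property. Each formula $\Phi$ yields in polynomial time a value program for a function $f$ with $|f|\le1$ and $\|f\|_\mu=1-O(N^{-1/2})$, such that:*

1. *If $\Phi$ is satisfiable, $f$ is analytic, integrable and band-limited, and $C_T=O(m^2)$. A single ridge function is within $O(N^{-1/2})$ of $f$. If the satisfying assignment is unique, a complete description of $f$ is also obtained in polynomial time.*

2. *If a network $g$ has at most $2^N$ hidden units and no $\Xi(a_i)$ contains a certificate, then $\|f-g\|_\mu\ge1-O(N^{-1/2})$. If $\Phi$ is unsatisfiable, this holds for every network of that size.*

### 3.5 Cost of Constructing a Network

We ask very little of an algorithm. It receives a complete description of a function $f$ with $|f|\le1$ and $C_T\le Cm^2$, where $C$ is the constant in theorem 2. We say that it *finds networks* if, with probability at least $1/2$, it outputs rational vectors $a_1,\dots,a_n$ for which some choice of the $G_i$ gives

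$$\|f-g\|_\mu^2\le0.99.$$

It need not find the $G_i$, and it may be designed for our particular densities $\mu$. Note that the zero function has error at most 1, while by (4) some network with $O(m^4/\varepsilon)$ bell-shaped units has error at most $\varepsilon$.

Suppose that such an algorithm runs in time $\tau(m)\le2^N$. Given a formula with at most one satisfying assignment, we write down the two programs and run the algorithm for $\tau(m)$ steps. We then compute $\operatorname{rej}(\xi)$ for every $\xi\in\bigcup_i\Xi(a_i)$, and accept if we meet a certificate.

An unsatisfiable formula is never accepted, whatever the algorithm does on the resulting input. A uniquely satisfiable formula is accepted with probability at least $1/2$, by theorem 2. The total time is polynomial in $N$ and $\tau(m)$.

Valiant and Vazirani [22] give a randomized polynomial-time map which sends unsatisfiable formulas to unsatisfiable ones, and satisfiable formulas to uniquely satisfiable ones with inverse polynomial probability. Since $m\le N^{O(1)}$, we obtain the first two parts of our main theorem. The third part follows directly from theorem 2 and (4).

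**Theorem 3** *There is a constant $c>0$ with the following properties.*

1. *Unless NP = RP, no polynomial-time algorithm finds networks.*

2. *Assume the randomized exponential time hypothesis: for some $\alpha>0$, 3-SAT has no randomized algorithm running in time $O(2^{\alpha N})$. Then no algorithm finds networks in time $2^{m^c}$.*

3. *Given a value program for $f$, it is NP-hard to distinguish the following cases. Either $C_T=O(m^2)$, so that $O(m^4)$ bell-shaped units attain mean square error $0.01$ under $\mu$; or every network with at most $2^{m^c}$ hidden units has error greater than $0.99$.*

The difficulty does not come from a lack of smoothness or from a need for large weights, the two obstacles discussed in [19]. By (3) and (7), $T$ is supported where $|a|_\infty\le8/\omega_0$. It comes from the random coding step. The same two equations show that $\Xi(a)$ contains a certificate whenever $T(a,b)\ne0$, so a single draw from $|T|/C_T$ would prove satisfiability. Theorem 3 shows that no other way of choosing the hidden units avoids this cost.

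## 4 Conclusion

An integrable transform guarantees a small three-layered network under every input distribution. We have shown that, under standard complexity assumptions, this guarantee cannot be made constructive. This remains true when the target, its spectrum and the input distribution are all given, and when arbitrary weights and activation functions are allowed. The number of hidden units needed cannot be estimated efficiently either.

The result has three limitations. The input distribution is specially designed, and we claim nothing for Gaussian or uniform inputs. The exponent $c$ is small. Finally, evaluating our targets to accuracy $\varepsilon$ takes time polynomial in $1/\varepsilon$, although their spectra can be evaluated in time polynomial in $\log(1/\varepsilon)$. It remains to determine for which input distributions complete information makes the construction efficient.

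## Appendix

## A A Code Whose Light Words Are Short Sums

We use the following form of Weil's bound. An irreducible polynomial in $\mathbb F_q[u,Y]$ of total degree at most $\delta$ has at most $q+1+\delta^2\sqrt q$ zeros in $\mathbb F_q^2$. For absolutely irreducible polynomials this follows from [2]. Otherwise every rational zero lies on two distinct conjugate components, and Bézout's theorem gives at most $\delta^2$ zeros.

**Lemma 1** *Let $\ell,k\ge1$ be integers, let $\delta=\ell k^2$, and let $q\ge100\delta^4$ be a power of 2. Let $U\subset\mathbb F_q$ have at least $3q/4$ elements, and let $S_u\subset\mathbb F_q$ have at most $k$ elements for each $u\in U$. Suppose that for $0\le j\le2k\delta$ there is a polynomial $M_j$ of degree at most $\ell j$ with*

$$M_j(u)=\sum_{v\in S_u}v^j\qquad(u\in U),$$

*where $0^0=1$. Then there are at most $k$ polynomials of degree at most $\delta$ whose values at $u$ are distinct and form $S_u$, for all but at most $\delta$ points $u\in U$.*

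*Proof.* Let $r=\max_u|S_u|$. We may assume $r\ge1$. Let $R(u,Y)$ be the determinant with rows $(M_i,\dots,M_{i+r})$ for $0\le i<r$ and last row $(1,Y,\dots,Y^r)$. Its total degree is at most $\ell r^2\le\delta$. Its coefficient of $Y^r$ is $\Delta=\det(M_{i+j})_{0\le i,j<r}$.

At $u\in U$, the value $\Delta(u)$ is the square of a nonzero Vandermonde determinant if $|S_u|=r$, and is zero otherwise. So $\Delta\ne0$, and the set $U_1=\{u\in U:\Delta(u)\ne0\}$ omits at most $\delta$ points of $U$. In particular $|U_1|\ge0.7q$.

For $u\in U_1$, the first $r$ rows lie in the span of the $r$ vectors $(1,v,\dots,v^r)$, $v\in S_u$. Hence $R(u,\cdot)$ has exactly the elements of $S_u$ as its roots. An irreducible factor of $R$ of degree $e$ in $Y$ has a leading coefficient dividing $\Delta$, so it has $e$ distinct roots above each $u\in U_1$. Weil's bound gives $0.7eq\le1.1q+1$, and thus $e\le1$. Therefore

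$$R=\Delta\prod_{i=1}^r(Y-\rho_i),$$

where the $\rho_i$ are rational functions, and each $\sigma_i=\Delta\rho_i$ is a polynomial of degree at most $\delta$.

It remains to exclude poles. Fix $i$, put $J=k\delta$, and write

$$\prod_{l\ne i}(\Delta Y-\sigma_l)=\sum_{j<r}e_jY^j,\qquad D_i=\prod_{l\ne i}(\sigma_i-\sigma_l).$$

The polynomials $e_j$ and $D_i$ have degree less than $J$, and $D_i\ne0$. On $U_1$ the hypothesis on power sums gives

$$\sum_{j<r}e_jM_{J+j}=\rho_i^JD_i.$$

After multiplication by $\Delta^J$, both sides are polynomials of degree at most $4\delta^3<|U_1|$. So the equation is an identity. The $J$-th power of the reduced denominator of $\rho_i$ must then divide $D_i$, which forces that denominator to be constant. ∎

**Lemma 2** *Suppose a Boolean circuit recognizes a set $\mathcal W$ of strings and computes a vector $\alpha(w)$ over $\mathbb F_2$ for each $w\in\mathcal W$. Let $K\ge1$ be an integer. In time polynomial in $K$ and the circuit size, one can construct a subspace $\mathcal C\subset\mathbb F_2^M$, a linear map $\Lambda$ on $\mathbb F_2^M$, an integer $D\ge1$ and an encoding circuit $\operatorname{enc}:\mathcal W\to\mathcal C$ such that:*

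1. *$|\operatorname{enc}(w)|=D$ and $\Lambda\operatorname{enc}(w)=\alpha(w)$. The string $w$ can be recovered from $\operatorname{enc}(w)$ in polynomial time.*

2. *If $\xi\in\mathcal C$ and $|\xi|\le KD$, then $\Lambda\xi=\sum_{w\in\mathcal L}\alpha(w)$ for some $\mathcal L\subset\mathcal W$ with $|\mathcal L|\le8K$.*

*Proof.* Describe the accepting computations by $\ell$ wire values $z\in\{0,1\}^\ell$ and $s$ constraints. Each constraint $c$ specifies the allowed patterns $b\in\{0,1\}^3$ on three distinct wires, and every wire occurs in a constraint. The solutions correspond bijectively to $\mathcal W$, and the bits of $w$ and $\alpha(w)$ are among the wires.

Put $k=8Ks$ and $\delta=\ell k^2$, and let $q$ be the least power of 2 with $q\ge100\delta^4$. Assign distinct points of $\mathbb F_q$ to the wires, and let $U_0$ be the set of remaining points. Let $P_z$, of degree less than $\ell$, take the values $z$ at the wire points. Let $Z_c$ be the monic cubic vanishing at the three points of $c$, and let $I_{c,b}$, of degree at most 2, take the pattern $b$ there.

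The coordinates of $\xi$ are indexed by $(c,b,u,v)$ with $u\in U_0$ and $v\in\mathbb F_q$. We define $\mathcal C$ by three conditions, all linear over $\mathbb F_2$:

(i) $\xi(c,b,u,v)=0$ if $c$ does not allow $b$.

(ii) $\sum_b\xi(c,b,u,v)$ does not depend on $c$.

(iii) For each $c,b$ and $0\le j\le2k\delta$, the function

$$u\mapsto\sum_v\xi(c,b,u,v)\Bigl(\frac{v-I_{c,b}(u)}{Z_c(u)}\Bigr)^j$$

agrees on $U_0$ with a polynomial of degree at most $\ell j$.

The encoding of a solution $z$ has a one exactly where $z|_c=b$ and $P_z(u)=v$. It has $D=s|U_0|$ ones. It lies in $\mathcal C$, since $Z_c$ divides $P_z-I_{c,b}$ when $z|_c=b$.

To read a wire from $\xi$, fix a constraint $c$ containing it and a point $u\in U_0$. Add $\xi(c,b,u,v)$ over all $v$ and all patterns $b$ giving that wire the value 1. On $\mathcal C$ the result does not depend on $u$, by (iii) with $j=0$. Let $\Lambda$ read the wires of $\alpha$. This proves part 1.

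Now let $\xi\in\mathcal C$ with $|\xi|\le KD$. Let $U$ be the set of $u\in U_0$ at which $\xi$ has at most $k$ ones. Then $|U|\ge7|U_0|/8\ge3q/4$. For each allowed pair $(c,b)$, apply lemma 1 to the rescaled values in (iii). We obtain a set $\mathcal Q_{c,b}$ of at most $k$ polynomials of the form $I_{c,b}+Z_c\rho$. They have degree at most $\delta+3$ and take the pattern $b$ on $c$. Their values form the support of $\xi(c,b,u,\cdot)$ for all but at most $\delta$ points $u\in U$.

Choose $u\in U$ which is exceptional for no pair $(c,b)$, and at which distinct polynomials from the union of these sets take distinct values. This is possible, because there are at most $8sk\le k^2$ polynomials, so at most $8s\delta+k^4(\delta+3)/2\le3\delta^3$ points are excluded.

For fixed $c$ the sets $\mathcal Q_{c,b}$ are disjoint. By (ii) at the chosen $u$, their union $\mathcal Q$ does not depend on $c$. There are exactly $s|\mathcal Q|$ ones at $u$, so $|\mathcal Q|\le8K$. Every $P\in\mathcal Q$ takes an allowed pattern on every constraint, and hence determines some $w(P)\in\mathcal W$. Reading the wires at $u$ gives $\Lambda\xi=\sum_{P\in\mathcal Q}\alpha(w(P))$. Cancelling repeated strings in pairs proves part 2. ∎

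## B Polynomial Labels

Put $K=N^2$, $t=N^3$ and $d=3t$. Let $p$ be the least prime greater than $10^4(8K)^2d$, and let $I=\mathbb F_p\setminus\{0\}$. In this appendix $x$ and $y$ are indeterminates.

Represent a formula $\Psi$ by one bit $\Psi_c$ for each possible clause $c$. For $z\in\mathbb F_p^N$, let $Q(\Psi,z)$ be the vector with entries

$$z_a(1-z_a)\quad(1\le a\le N),\qquad \Psi_c\prod_{\lambda\in c}(1-\lambda(z))\quad(\text{all clauses }c),$$

where each literal $\lambda(z)$ is $z_a$ or $1-z_a$. The entries have degree at most 3 in $z$. They all vanish exactly when $z$ is a Boolean assignment satisfying $\Psi$.

Let $V$ be the $\mathbb F_p$-space of pairs $(z,h)$, where $h$ has the same length as $Q$. We identify $V$ with an extension field of $\mathbb F_p$. There are two families of *sites*, and each site has a set of *labels*.

- A *row* is an element $i\in I$. Its labels are the pairs $(\Psi,r)$, where $r\in V[y]$ has degree at most $d$ and $r(0)=(z,h)$ satisfies $Q(\Psi,z)=ih$.
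- A *column pair* is an element $(j,j')\in I^2$. Its labels are the triples $(\Psi,c,c')$, where $c,c'\in V[x]$ have degree at most $d$.

The *edge* $(i,j,j')$ joins the row $i$ to the column pair $(j,j')$. The *projections* of their labels on this edge are $(\Psi,r(j),r(j'))$ and $(\Psi,c(i),c'(i))$. None of these objects depends on the given formula $\Phi$.

A polynomial $B\in V[x,y]$ assigns $(\Phi,B(i,\cdot))$ to the row $i$ and $(\Phi,B(\cdot,j),B(\cdot,j'))$ to the column pair $(j,j')$. The two projections then agree on every edge.

Suppose that $z$ satisfies $\Phi$. Choose $Z\in\mathbb F_p^N[x]$ uniformly among the polynomials of degree at most $t$ with $Z(0)=z$, and put

$$A(x)=\bigl(Z(x),\,Q(\Phi,Z(x))/x\bigr),\qquad B(x,y)=A(x)+yR(x,y). \tag{10}$$

Here $R$ is independent and uniform among the polynomials with $\deg_xR\le d$ and $\deg_yR<d$. This $B$ assigns a valid label to every site. We call these the *honest labels*.

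**Lemma 3** *For every formula $\Phi$ and every set $S$ of at most $t$ sites, one can efficiently sample a law $\mathcal D_S$ of labels on $S$ with the following properties. The labels carry the formula $\Phi$, and their projections agree on all edges within $S$. If $S\subset S'$ and $|S'|\le t$, then $\mathcal D_S$ is the marginal of $\mathcal D_{S'}$. If $\Phi$ is satisfiable, $\mathcal D_S$ is the law of the honest labels on $S$.*

*Proof.* Let $I_0$ be the set of rows in $S$, and let $J_0$ be the set of entries of its column pairs. Choose independent uniform $z_i\in\mathbb F_p^N$ for $i\in I_0$. Take any $\tilde A$ of degree at most $d$ with $\tilde A(i)=(z_i,Q(\Phi,z_i)/i)$ on $I_0$. Label $S$ by $\tilde A+yR$, with $R$ independent and uniform as above.

The resulting law does not depend on the choice of $\tilde A$. Indeed, if two choices differ by $H(x)$, then $H$ vanishes on $I_0$. So the polynomial

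$$H(x)\prod_{j\in J_0}(1-y/j)=H(x)+yR_0(x,y)$$

vanishes on all the rows and columns concerned. Since $|J_0|\le2t\le d$, translation by $R_0$ preserves the law of $R$, and it compensates for the change of $\tilde A$.

This proves the statement about marginals. It also proves the last statement, because the values $Z(i)$, $i\in I_0$, in (10) are independent and uniform. ∎

We need the following case of the bivariate testing theorem of Polishchuk and Spielman [20]. Let $I$ be a finite subset of a field with $0.8|I|>2d$. Let $r_i$ and $c_j$, for $i,j\in I$, be polynomials of degree at most $d$, and suppose that $r_i(j)\ne c_j(i)$ for less than $1/100$ of the pairs. Then some $B$ of degree at most $d$ in each variable satisfies $B(i,j)=r_i(j)=c_j(i)$ for all but at most $2/100$ of the pairs.

**Lemma 4** *Give each site a list of at most $8K$ distinct labels. Call an edge matched if the list of its column pair contains a label carrying $\Phi$, and every projection occurs with the same parity in its two lists. If at least $1-10^{-3}$ of the edges are matched, then $\Phi$ is satisfiable.*

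*Proof.* Denote the lists by $\mathcal L_i$ and $\mathcal L_{j,j'}$. Call a matched edge $(i,j,j')$ *good* if $(\Psi,r)\mapsto(\Psi,r(j))$ is injective on $\mathcal L_i$, and the projection is injective on $\mathcal L_{j,j'}$. Distinct polynomials of degree at most $d$ agree at no more than $d$ points. So these conditions exclude at most $(8K)^2d/|I|\le10^{-4}$ of the edges. On a good edge the two lists have the same set of projections.

By averaging, we can fix $j_0,j_1$ such that $(i,j_0,j_1)$ and $(i,j_0,j)$ are both good for all but $2.2\cdot10^{-3}$ of the pairs $(i,j)$. Fix a label $(\Phi,c,c')\in\mathcal L_{j_0,j_1}$.

Whenever $(i,j_0,j_1)$ is good, let $r_i$ be the unique polynomial with $(\Phi,r_i)\in\mathcal L_i$ and $r_i(j_0)=c(i)$. Whenever possible, choose $c_j$ with $(\Phi,c,c_j)\in\mathcal L_{j_0,j}$. Set the remaining $r_i$ and $c_j$ equal to zero.

Discard also the pairs $(i,j)$ for which some label of $\mathcal L_{j_0,j}$ has a first polynomial $\tilde c\ne c$ with $\tilde c(i)=c(i)$. Their fraction is at most $10^{-4}$.

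Consider a remaining pair for which both edges are good. The label $(\Phi,r_i)$ has the same projection as some label of $\mathcal L_{j_0,j}$, whose first polynomial must be $c$. So $c_j$ was chosen from that list. In turn, $(\Phi,c,c_j)$ has the same projection as some $(\Phi,r)\in\mathcal L_i$. Since $r(j_0)=c(i)$, we have $r=r_i$. Hence $r_i(j)=c_j(i)$.

The bivariate testing theorem now provides $B$. If $r_i\ne B(i,\cdot)$, these polynomials differ on more than half of $I$. This happens for at most $4/100$ of the rows. Thus $(\Phi,B(i,\cdot))$ is a valid label for more than $|I|/2>3d$ rows.

Write $B(x,0)=(Z(x),H(x))$. The polynomial $Q(\Phi,Z(x))-xH(x)$ has degree at most $3d$ and vanishes at all these rows, so it is zero. At $x=0$ we obtain $Q(\Phi,Z(0))=0$. ∎

## C Proof of Theorem 1

Regard bit strings $w$ of a given length as elements of a field of characteristic 2, and put

$$\operatorname{pow}(w)=(1,w,\dots,w^{16K-1}).$$

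By the Vandermonde determinant, any $16K$ or fewer distinct strings have linearly independent images.

For a label $w$ at a site, let $\alpha(w)$ consist of the images under $\operatorname{pow}$ of its formula and of its projections on all incident edges. Validity of a label and the map $\alpha$ have circuits of size polynomial in $N$. Apply lemma 2 at each site $s$, after padding the circuits so that all sites have the same $M$ and $D$. We obtain subspaces $\mathcal C_s$ and linear maps $\Lambda_s$.

A string $\xi$ has one block $\xi_s\in\mathbb F_2^M$ for each site. Thus $m=M(|I|+|I|^2)$, and $N\le m\le N^{O(1)}$.

**The test.** Choose a uniform edge, with row $s$ and column pair $s'$. Consider the following system of equations over $\mathbb F_2$:

- $\xi_s\in\mathcal C_s$ and $\xi_{s'}\in\mathcal C_{s'}$;
- the parts of $\Lambda_s\xi_s$ and $\Lambda_{s'}\xi_{s'}$ belonging to this edge are equal;
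- the formula part of $\Lambda_{s'}\xi_{s'}$ equals $\operatorname{pow}(\Phi)$.

Add up a uniformly random subset of these equations. For each coordinate $l$ of the two blocks, independently with probability $1/(KD)$, add also the equation $\xi_l=0$. The resulting equation is $X\cdot\xi=y$.

**The program.** A *noise set* is obtained by choosing, independently in each of the two families of sites, a uniform subset of size $\lceil n_0/K\rceil$, where $n_0$ is the size of the family. Each site belongs to it with probability between $1/K$ and $2/K$.

On input $X$, let $S$ be the set of sites whose block of $X$ is nonzero. The program proceeds as follows.

1. Draw a noise set. If it meets $S$, return 0.
2. If $|S|\le t$, draw labels on $S$ from $\mathcal D_S$.
3. If $|S|>t$, search exhaustively for the first satisfying assignment. Return 0 if there is none. Otherwise draw honest labels by (10).
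4. Return $(-1)^{\sum_{s\in S}X_s\cdot\operatorname{enc}_s(w_s)}$, where $w_s$ is the label at $s$.

The exhaustive search is reached with probability at most $(1-1/K)^t\le e^{-N}$, and it costs $2^NN^{O(1)}$ steps. Hence the program is efficient on every input.

**Proof of (a).** The formula $\Phi$ enters only the right-hand sides of the system, so it does not affect the law of $X$. Given the edge, the rejection probability is $1/2$ if $\xi$ violates the system. Otherwise it is

$$\frac12\Bigl(1-\Bigl(1-\frac2{KD}\Bigr)^{|\xi_s|+|\xi_{s'}|}\Bigr). \tag{11}$$

Averaging over the $|I|^3$ edges computes $\operatorname{rej}(\xi)$ and shows that it is at most $1/2$.

**Proof of (b).** If either block has more than $KD$ ones, the quantity (11) exceeds $(1-e^{-2})/2>0.4$. So if $\xi$ is a certificate, then on at least $1-10^{-3}$ of the edges the system holds and both blocks have at most $KD$ ones.

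Give each site with $\xi_s\in\mathcal C_s$ and $|\xi_s|\le KD$ the list provided by lemma 2, and give the other sites empty lists. By the linear independence of the images under $\operatorname{pow}$, all the edges just described are matched. Lemma 4 shows that $\Phi$ is satisfiable.

**Proof of (c).** Let $S'$ consist of the endpoints of the $L$ edges in the repeated test. Then $S\subset S'$ and $|S'|\le2L\le t$. By lemma 3, we may realize step 2 by drawing labels from $\mathcal D_{S'}$ and restricting them to $S$. Given the edges, we draw these labels independently of the other choices in the test.

The encoded labels satisfy all $L$ systems. The expected number of violated equations $\xi_l=0$ among those added is $2L/K$. The noise set meets $S'$ with probability at most $4L/K$. So the program returns $(-1)^y$ with probability at least $1-6L/K=1-O(1/N)$.

**Proof of (d).** Define $\nu$ as follows. Draw honest labels for the first satisfying assignment and encode them. Then draw a noise set, and replace its blocks by independent uniform strings.

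If the noise set meets $S$, the conditional mean of $(-1)^{X\cdot\xi}$ is zero. Otherwise this sign depends only on the honest labels on $S$. The program draws those labels with the correct law, by lemma 3 in step 2 and directly in step 3. This proves equation (1).

For $\xi$ in the support of $\nu$, at most $4/K$ of the edges touch the noise set, and each of them rejects with probability at most $1/2$. On every other edge, (11) is at most $2/K$. Hence $\operatorname{rej}(\xi)\le4/K=4/N^2$.

Finally, suppose that the satisfying assignment is unique. Given $\xi$, decode each row block to a polynomial in $y$, using zero when the block is not an encoding. If $\nu(\xi)>0$, at most $2|I|/K$ of these polynomials differ from the rows of an honest $B$. This is less than $(|I|-d)/2$. So $B$ is unique, and Reed–Solomon decoding of each coefficient of $y$ finds it in polynomial time.

We check that $B(x,0)=(Z(x),H(x))$ with $\deg Z\le t$ and $Q(\Phi,Z)=xH$. If decoding or this check fails, then $\nu(\xi)=0$. Otherwise $Z(0)$ is the unique satisfying assignment, and $B$ has probability $p^{-Nt}|V|^{-d(d+1)}$ in (10).

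For each family of sites, let $n_0$ be its size and $n_1=\lceil n_0/K\rceil$. Let $n_2$ be the number of its blocks in which $\xi$ differs from the encoded labels of $B$. Then

$$\nu(\xi)=p^{-Nt}|V|^{-d(d+1)}\prod_{\text{two families}}\binom{n_0-n_2}{n_1-n_2}\binom{n_0}{n_1}^{-1}2^{-Mn_1},$$

where a factor is zero if $n_2>n_1$. This rational number is computable in polynomial time. ∎
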